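\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{The Variance Determines the Anti-concentration of Suprema of Stationary Gaussian Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be the supremum over an interval of a stationary Gaussian sequence or of a continuous stationary Gaussian process. We prove that its concentration function is comparable, with absolute constants, to $\eps/\sqrt{\Var(Z)+\eps^2}$. No mixing condition is needed. This equivalence was stated by Giessing (2023) for general Gaussian suprema and order statistics, but it is false in that generality. For stationary fields on $\RR^d$ or $\ZZ^d$, indexed by a union of translates of a convex body $K$ that fits into $\lambda K$, we establish it up to a factor of order $\sqrt{d\log(2d\lambda)}$. This factor is optimal for $\lambda\ge\max\{2,d\}$. For the $k^{th}$ largest value we lose a further factor $k\log(ek)$, which is optimal up to the logarithm. The proof also shows that the supremum has exponential tails on the scale of its own standard deviation.
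\end{abstract}

\section{Introduction}\label{sec:intro}

The spread of a random variable $Z$ can be measured globally, by its variance, or locally, by L\'evy's \emph{concentration function}
\[
Q(Z,\eps):=\sup_{t\in\RR}\PP\{t\le Z\le t+\eps\},\qquad \eps>0.
\]
A small variance forces $Q$ to be large. The converse needs structure, because a widely spread law may contain a narrow spike. For log-concave laws there are no such spikes, and
\begin{equation}\label{eq:principle}
Q(Z,\eps)\asymp\frac{\eps}{\sqrt{\Var(Z)+\eps^2}}
\end{equation}
with absolute constants \citep{BC15}.

Upper bounds on $Q$ for suprema of Gaussian processes are a basic ingredient of Gaussian and bootstrap approximation in high dimensions. For centered processes with unit variances, the standard bound is of order $\eps(1+\EE[Z])$ \citep{CCK14,CCK15}; see \citet{CK26} for a sharp form and \citet{Koz21} for order statistics. This is the right order under independence, but under strong dependence it can be too large by an unbounded factor.

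\citet[Theorems 1 and 2]{Gie23} stated that \eqref{eq:principle} holds for order statistics of Gaussian vectors and for suprema of Gaussian processes, with essentially arbitrary covariance. That would determine $Q$ in every case. However, \citet[Section 2.3]{Vij26} gave counterexamples with unequal variances. He also showed that the largest possible loss in \eqref{eq:principle} for the maximum of $n$ absolute values is of order $\log n$. The gap in the proof of \citet{Gie23} is its Lemma 7, according to which sums of $s$-concave functions are $s$-concave for $s<0$. This fails for the indicators of two disjoint compact intervals. One is left with the question of which Gaussian processes do satisfy \eqref{eq:principle}.

Here we prove that all stationary ones on intervals do. More generally, we treat stationary fields on $\ZZ^d$ and $\RR^d$, with constants that depend on the shape of the index set but not on its size or on the covariance (Sections~\ref{sec:main} and~\ref{sec:proof}). The field may have long memory or be periodic, and no limit theorem for its maximum needs to hold. We show that the shape cannot be ignored and that our dependence on it is of the optimal order in each fixed dimension. In particular, equal variances alone do not imply \eqref{eq:principle} (Section~\ref{sec:lit}). Order statistics are handled by a comparison with the maximum that does not use stationarity (Section~\ref{sec:order}).

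\section{Anti-concentration inequalities for stationary Gaussian fields and processes}\label{sec:main}

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For a non-constant random variable $Z$ with finite standard deviation $\sd(Z)$, let $M(Z)$ be the essential supremum of its density (infinite if there is none), and put
\[
\kappa(Z):=M(Z)\,\sd(Z).
\]
Every such variable satisfies $\kappa(Z)\ge1/\sqrt{12}$ and
\begin{equation}\label{eq:kappa}
\frac{\eps/\sqrt{12}}{\sqrt{\Var(Z)+\eps^2/12}}\le Q(Z,\eps)\le\frac{\sqrt2\,\kappa(Z)\,\eps}{\sqrt{\Var(Z)+\eps^2/12}},\qquad\eps>0.
\end{equation}
For the two lower bounds see \citet{BC15}. The upper bound follows from $Q(Z,\eps)\le\min\{1,\eps M(Z)\}$. Letting $\eps\downarrow0$ shows that its constant cannot be smaller than $\kappa(Z)$. So \eqref{eq:principle} is equivalent to a bound on $\kappa(Z)$.

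A field on $\ZZ^d$ or $\RR^d$ is \emph{stationary} if its law is invariant under translations of the index. All stationary fields below are centered and have positive variance. We describe the index set by one affine invariant parameter.

\begin{definition}[$\lambda$-regular set]\label{def:regular}
Let $\lambda\ge1$. A set $U\subset\RR^d$ is $\lambda$-regular if $U=A+K$, where $A$ is non-empty and compact, $K$ is compact and convex with non-empty interior, and $U$ is contained in a translate of $\lambda K$. A finite set $T\subset\ZZ^d$ is $\lambda$-regular if $T+[0,1]^d$ is. In both cases we write
\[
D:=d\log(2d\lambda).
\]
\end{definition}

Convex bodies in $\RR^d$ and boxes in $\ZZ^d$ are $1$-regular, whatever their size. Every non-empty subset of $\{1,\dots,n\}^d$ is $n$-regular. Our first result concerns finite index sets.

\begin{theorem}\label{thm:order}
Let $\{X_i:i\in\ZZ^d\}$ be a stationary Gaussian field and let $T\subset\ZZ^d$ be $\lambda$-regular. For $1\le k\le|T|$, let $X_{[k]}$ be the $k^{th}$ largest of the $X_i$, $i\in T$. Then, for all $\eps>0$,
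\[
\frac{\eps/\sqrt{12}}{\sqrt{\Var(X_{[k]})+\eps^2/12}}\le Q(X_{[k]},\eps)\le\frac{C\,k\log(ek)\sqrt D\;\eps}{\sqrt{\Var(X_{[k]})+\eps^2/12}}.
\]
The same holds for the $k^{th}$ smallest of the $X_i$ and for the $k^{th}$ largest of the $|X_i|$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. For the maximum of a time series all parameters disappear.

\begin{corollary}\label{cor:sequence}
Let $\{X_i:i\in\ZZ\}$ be a stationary Gaussian sequence, and let $Z_n$ be either $\max_{1\le i\le n}X_i$ or $\max_{1\le i\le n}|X_i|$. Then, for all $n\ge1$ and $\eps>0$,
\[
\frac{\eps/\sqrt{12}}{\sqrt{\Var(Z_n)+\eps^2/12}}\le Q(Z_n,\eps)\le\frac{C\eps}{\sqrt{\Var(Z_n)+\eps^2/12}}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sequence}]
Take $d=\lambda=k=1$ in Theorem~\ref{thm:order}.
\end{proof}

The result for a continuous parameter has the same form.

\begin{theorem}\label{thm:process}
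Let $\{X_u:u\in\RR^d\}$ be a stationary Gaussian process with continuous sample paths and let $U\subset\RR^d$ be $\lambda$-regular. Let $Z$ be either $\sup_{u\in U}X_u$ or $\sup_{u\in U}|X_u|$. Then, for all $\eps>0$,
\[
\frac{\eps/\sqrt{12}}{\sqrt{\Var(Z)+\eps^2/12}}\le Q(Z,\eps)\le\frac{C\sqrt D\;\eps}{\sqrt{\Var(Z)+\eps^2/12}}.
\]
\end{theorem}

The argument controls the tails as well as the density. The following consequence is proved together with the theorems.

\begin{corollary}\label{cor:tails}
Let $Z$ be as in Theorem~\ref{thm:process}, or let it be $\max_{i\in T}X_i$ or $\max_{i\in T}|X_i|$ in the setting of Theorem~\ref{thm:order}. Then $Z$ has a density bounded by $C\sqrt D/\sd(Z)$, and
\[
\PP\left\{|Z-\EE[Z]|>C\,\sd(Z)\big(\sqrt{Dy}+y\big)\right\}\le4e^{-y},\qquad y\ge0.
\]
\end{corollary}

\begin{remark}
Take any sequence of such suprema $Z_n$ with $D$ bounded. The covariance may change with $n$. By Corollary~\ref{cor:tails}, every subsequential weak limit of $(Z_n-\EE[Z_n])/\sd(Z_n)$ has mean zero, variance one, a bounded density and exponential tails.
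\end{remark}

\section{Comparison with the literature and sharpness}\label{sec:lit}

Consider the maximum $Z_n$ of $n$ consecutive terms of a stationary Gaussian sequence with unit variance. Theorem 1 of \citet{CK26} gives $M(Z_n)\le\EE[(Z_n)_+]$. Since $\Var(Z_n)\le1$, this yields $\kappa(Z_n)\le C\sqrt{\log(2n)}$, whereas Corollary~\ref{cor:sequence} gives $\kappa(Z_n)\le C$. The difference is already visible when all correlations equal $1/2$: then $\EE[Z_n]\asymp\sqrt{\log n}$ and $\Var(Z_n)\ge1/2$. Because Corollary~\ref{cor:sequence} is two-sided, no upper bound on $Q(Z_n,\eps)$ can improve it by more than an absolute constant, for any stationary covariance.

Corollary~\ref{cor:tails} verifies Assumption A of \citet{Vij26} for stationary fields. It is also a superconcentration inequality in the sense of \citet{Cha14}. \citet{Tan15} obtained exponential tails for maxima of stationary processes under conditions on the covariance function, on the scale of an explicit upper bound for the standard deviation. In Corollary~\ref{cor:tails} the scale is the standard deviation itself. Any variance bound can therefore be turned into a tail bound.

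We now show that the factors in Theorem~\ref{thm:order} cannot be removed. As in the examples of \citet{Vij26}, part (i) lets a concentrated maximum compete with a spread-out one. Here both come from a single stationary field.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For all integers $d\ge1$ and $\lambda\ge2$ there are a stationary Gaussian field on $\ZZ^d$ and a $\lambda$-regular set $T$ such that $\mathrm{Cor}(X_i,X_j)\in[0,1/2]$ for distinct $i,j\in T$, and
\[
\kappa\Big(\max_{i\in T}X_i\Big)\ge c\sqrt{d\log\lambda},\qquad\kappa\Big(\max_{i\in T}|X_i|\Big)\ge c\sqrt{d\log\lambda}.
\]
\item[(ii)] For every odd $k$ there is a stationary Gaussian sequence such that the $k^{th}$ largest of $X_1,\dots,X_{2k}$ satisfies $\kappa(X_{[k]})\ge2k/5$.
\end{enumerate}
\end{proposition}

\begin{remark}
Thus, for the maximum, the factor $\sqrt D$ is optimal up to an absolute constant whenever $\lambda\ge\max\{2,d\}$. On intervals, the factor $k\log(ek)$ is optimal up to the logarithm. We do not know whether this logarithm is needed, or whether the constant for convex index sets must grow with $d$.
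\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Put $n=\lambda^d$. The homomorphism $x\mapsto\sum_jx_j\lambda^{j-1}$ from $\ZZ^d$ to $\ZZ$ maps $\{0,\dots,\lambda-1\}^d$ bijectively onto $\{0,\dots,n-1\}$, and it pulls stationary sequences back to stationary fields. So it suffices to construct a sequence and a set $T\subset\{0,\dots,n-1\}$ for which both values of $\kappa$ are at least $c\sqrt{\log n}$. As $\kappa\ge1/\sqrt{12}$ always, we may take $n$ large. Set
\[
b=\tfrac12\sqrt{\log n},\qquad n_1=\big\lceil1/\bar\Phi(\sqrt2\,b)\big\rceil,\qquad n_2=\big\lceil1/\bar\Phi(b+1)\big\rceil,\qquad\ell=n_1^2.
\]
With independent standard normal variables $W_i,\xi_i$, define
\[
V_i=\ell^{-1/2}(\xi_{i+1}+\dots+\xi_{i+\ell}),\qquad X_i=(W_i+V_i)/\sqrt2.
\]
Let $T=T_1\cup T_2$, where $T_1=\{1,\dots,n_1\}$ and $T_2=\{2\ell,4\ell,\dots,2\ell n_2\}$. Note that $2\ell n_2=n^{5/8+o(1)}<n$.

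For $i\in T_1$ we have $\Var(V_i-V_1)\le2/n_1$, so $\max_{T_1}|V_i-V_1|\to0$ in probability. Both $\max_{T_1}W_i$ and $\max_{T_1}(-W_i)$ equal $\sqrt2\,b+o_{\PP}(1)$. Hence
\[
\max_{T_1}X_i=b+V_1/\sqrt2+o_{\PP}(1),\qquad\max_{T_1}|X_i|=b+|V_1|/\sqrt2+o_{\PP}(1).
\]
The variables indexed by $T_2$ are independent of each other and of those indexed by $T_1$. For fixed $x$,
\[
\PP\Big\{\max_{T_2}X_i\le b+1+x/b\Big\}\to e^{-e^{-x}},\qquad\PP\Big\{\max_{T_2}|X_i|\le b+1+x/b\Big\}\to e^{-2e^{-x}}.
\]
Let $Z$ be either maximum over $T$. It follows that $\PP\{b+1\le Z\le b+1+1/b\}\ge c$, so $M(Z)\ge cb$. Moreover, $Z-b$ converges weakly to $\max\{1,\xi/\sqrt2\}$ or $\max\{1,|\xi|/\sqrt2\}$ with $\xi\sim N(0,1)$. These limits are not constant, so $\sd(Z)\ge c$.

(ii) Let $V_j=\sqrt{1-\eta^2}\,\xi+\eta W_j$ for $j\in\ZZ/k\ZZ$, with $\xi$ and the $W_j$ independent standard normal and $0<\eta<1$. The sequence $X_i=(-1)^iV_{i\bmod k}$ is stationary and satisfies $X_{i+k}=-X_i$. Therefore $X_{[k]}=\min_j|V_j|$. Bonferroni's inequalities give $\PP\{X_{[k]}\le\eps\}/\eps\to k\sqrt{2/\pi}$ as $\eps\downarrow0$, so $M(X_{[k]})\ge k\sqrt{2/\pi}$ for every $\eta$. As $\eta\downarrow0$, $\Var(X_{[k]})\to\Var(|\xi|)=1-2/\pi$. Finally, $\sqrt{(2/\pi)(1-2/\pi)}>2/5$.
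\end{proof}

\section{Bounds on the density and the variance of Gaussian order statistics}\label{sec:order}

This section reduces order statistics to the maximum. It applies to every centered Gaussian vector with unit variances and distinct coordinates. \citet{Koz21} bounded the density of $X_{[k]}$ by $2k(1+\EE[\max_i|X_i|])$. We show that, at the price of a factor $\log(ek)$, the expected maximum can be replaced by the actual height of the density of the maximum.

\begin{proposition}\label{prop:transfer}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances and correlations $\rho_{ij}<1$ for $i\ne j$. Put $m=1+\EE[(X_{[1]})_+]$. Then, for $1\le k\le n$,
\[
M(X_{[k]})\le k\min\big\{m,\;C\log(ek)M(X_{[1]})\big\},\qquad\big|\sd(X_{[k]})-\sd(X_{[1]})\big|\le\frac{C\log(ek)}{m}.
\]
Consequently, $\kappa(X_{[k]})\le Ck\log(ek)\,\kappa(X_{[1]})$.
\end{proposition}

The first assertion of the next lemma is Lemma 1 of \citet{Koz21}, which extends an argument of \citet{CCK15}. The second uses the same function to control the gap below the maximum.

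\begin{lemma}\label{lem:gap}
In the setting of Proposition~\ref{prop:transfer}, the sum of the densities of $X_{[1]},\dots,X_{[k]}$ is $f=\phi G$ with $G$ non-decreasing. If $J$ is a Borel set and $z$ is a measurable function with $z(y)<y$ on $J$, then
\begin{equation}\label{eq:gap}
\PP\big\{X_{[1]}\in J,\ X_{[k]}\le z(X_{[1]})\big\}\le\int_J\phi(y)\,G\Big(\frac{y+z(y)}2\Big)\,dy.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The variables $R_{ij}=(X_j-\rho_{ij}X_i)/(1-\rho_{ij})$, $j\ne i$, are jointly independent of $X_i$, and
\[
X_i-X_j=(1-\rho_{ij})(X_i-R_{ij}).
\]
Let $N_i(y)=\#\{j\ne i:R_{ij}>y\}$ and $G(y)=\sum_i\PP\{N_i(y)<k\}$. Almost surely there are no ties, and $X_i$ is among the $k$ largest coordinates exactly when $N_i(X_i)<k$. This proves the first assertion.

Now suppose that $X_i=y$ and $X_{[k]}\le z<y$. Since $0<1-\rho_{ij}\le2$, every $j$ with $R_{ij}>(y+z)/2$ has $X_j>z$. Hence $N_i((y+z)/2)<k$. Condition on $X_i$ and sum over $i$ to get \eqref{eq:gap}.
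\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Each order statistic is a $1$-Lipschitz function of a standard Gaussian vector, so its variance is at most one. In particular, $M_1:=M(X_{[1]})\ge1/\sqrt{12}$. Let $H=\sup f$, so that $M(X_{[k]})\le H$. Since $G$ is non-decreasing and $\phi(t)/\bar\Phi(t)\le1+t_+$,
\begin{equation}\label{eq:kozbur}
f(t)\le\frac{\phi(t)}{\bar\Phi(t)}\int_t^\infty f\le k(1+t_+)\,\PP\{X_{[1]}>t\}\le km.
\end{equation}
Thus $H\le km$, and $f(t)\le2k\le7kM_1$ for $t\le1$.

Let $t>1$ and $z=t+1/t$. On $[t,z]$ we have $\phi\ge\phi(t)/5$, so
\[
f(t)\le5t\int_t^zf\le5tk\,\PP\{X_{[1]}\ge t,\ X_{[k]}\le z\}.
\]
Put $\ell=\log(20k)$. The part of this event on which $X_{[1]}\le z+2\ell/t$ has probability at most $(1+2\ell)M_1/t$. By \eqref{eq:gap}, the other part has probability at most
\[
2\int_{\ell/t}^\infty\phi(z+2w)G(z+w)\,dw\le2H\int_{\ell/t}^\infty e^{-tw}\,dw=\frac{H}{10kt}.
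\]
Altogether $H\le5k(1+2\ell)M_1+H/2$. Since $H$ is finite, the density bound follows.

For the bound on standard deviations we may assume $m\ge8\log(ek)$, because both are at most one. Then $\EE[X_{[1]}]\ge m-2\ge3m/4$, and Gaussian concentration gives $\PP\{X_{[1]}<m/2\}\le e^{-m^2/32}$. Let $\Gamma=X_{[1]}-X_{[k]}$ and $0<x\le m$. For $y\ge m/2$ we have $\phi(y)\le e^{-xm/8}\phi(y-x/2)$. Apply \eqref{eq:gap} with $z(y)=y-x$ and use $\int f=k$ to obtain
\[
\PP\{\Gamma\ge x\}\le e^{-m^2/32}+ke^{-xm/8}\le2ke^{-xm/32}.
\]
Hence $\EE[\min\{\Gamma,m\}^2]\le C\log^2(ek)/m^2$. Also, $\Gamma\le\max_iX_i+\max_i(-X_i)$, so $\EE[\Gamma^4]\le Cm^4$ by Gaussian concentration. By Cauchy--Schwarz and $\sqrt{2k}\le e^{m/16}$,
\[
\EE\big[\Gamma^2\mathbf 1\{\Gamma>m\}\big]\le Cm^2\sqrt{2k}\,e^{-m^2/64}\le C/m^2.
\]
So $\sd(\Gamma)\le C\log(ek)/m$, which proves the second bound. Finally,
\[
\kappa(X_{[k]})\le H\,\sd(X_{[1]})+km\cdot\frac{C\log(ek)}m\le Ck\log(ek)\big(\kappa(X_{[1]})+1\big),
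\]
and $\kappa(X_{[1]})\ge1/\sqrt{12}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:order} and~\ref{thm:process}}\label{sec:proof}

\subsection{Heuristics}

This subsection is motivation only. We start from a correct observation in the proof of \citet[Proposition 4]{Gie23}: if the density of a Gaussian maximum is split according to the location of the maximizer, then each piece is log-concave. For a stationary field on a finite torus all pieces coincide, so their sum is log-concave. On a set with a boundary the pieces differ, and there are arbitrarily many of them. We must show that they do not form a spike.

A log-concave function cannot fall steeply at one level if it keeps some mass at a higher level. Its rate of decay is bounded by the \emph{logarithm} of the inverse of that mass, so crude lower bounds suffice. For a precision $\delta$ we therefore replace the index set by a net of $\delta^{-O(d)}$ points, and we maximize the field minus a steep parabola centered at a net point. Stationarity makes the \emph{joint} law of the location and the value of the maximizer log-concave, given the winning net point. The location can then be integrated out. This leaves one log-concave piece per net point, however rough the field is. A small random perturbation gives each piece a mass of order at least $\delta^{O(d)}$ at the higher level.

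Taking $\delta$ of order $\eps^2$ shows that the average density on an interval of length $\eps$ exceeds that on the next interval of length $2\eps$ by a relative error of at most $O(\eps\log(1/\eps))$. These errors are summable over dyadic scales, which bounds the density. Ehrhard's inequality then gives the sharp dependence on $D$.

\subsection{Details}

The proof consists of three propositions: an approximation by log-concave pieces, an inequality between density and tail, and the passage from that inequality to the variance. We use the following known results.

\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{Pre73}.
\item If $E,K\subset\RR^d$ are compact and $K$ is convex, then $s\mapsto\vol(sE+K)$ is non-decreasing on $[0,\infty)$ \citep[Proposition 2.1]{FM14}. This goes back to \citet{Kne51} for balls. In particular,
\begin{equation}\label{eq:kneser}
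\vol(E+\mu K)\le\mu^d\,\vol(E+K),\qquad\mu\ge1.
\end{equation}
\item If $F$ is the distribution function of an almost surely finite supremum of countably many jointly Gaussian variables, then $\Phi^{-1}\circ F$ is concave (\citealp{Ehr83}; see also \citealp{Bob08}).
\end{itemize}

We treat discrete and continuous index sets at once by means of a \emph{shifted lattice model}. Let $L\subset\RR^d$ be a lattice of full rank with fundamental parallelepiped $\Pi$. Let $\{X_x:x\in L\}$ be a stationary Gaussian field with unit variance, and let $\tau$ be independent of it and uniform on $\Pi$. We call the points $u=x+\tau$ \emph{sites} and give them the values $X(u):=X_x$. The law of the set of sites, together with their values, is invariant under all translations of $\RR^d$. For bounded $E\subset\RR^d$, let $Z(E)$ be the largest value of a site in $E$, or $-\infty$ if there is none.

Fix a $\lambda$-regular set $U=A+K$ that meets every translate of $L$, and let $F$ be the distribution function of $Z(U)$. The number of sites in $U$ is bounded, so $F$ is Lipschitz and has Gaussian tails. Also $F<1$ everywhere. We may apply an invertible linear map to the whole model, and we may translate $A$ and $K$. By John's ellipsoid theorem we can thus assume that $0\in A$ and $B\subset K\subset dB$, where $B$ is the closed Euclidean unit ball. Then
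\[
B\subset U\subset\Delta B,\qquad\mathrm{diam}(U)\le\Delta,\qquad\text{where }\Delta:=2d\lambda\text{ and }D=d\log\Delta.
\]

\begin{lemma}\label{lem:enlarge}
For all $r\ge0$ and $y\in\RR$, $\ \PP\{Z(U+rB)>y\}\le(1+r)^d\,\PP\{Z(U)>y\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:enlarge}]
Put $\mu=1+r$ and choose $R_0$ with $U+rB\subset A+\mu K\subset R_0B$. For $R>0$ let $E$ be the finite set of sites in $(R+R_0)B$ whose value exceeds $y$. If $w\in RB$ and $Z(w+A+\mu K)>y$, then $w\in E-A-\mu K$. If $w\in E-A-K$, then $Z(w+U)>y$ and $|w|\le R+2R_0$. Apply \eqref{eq:kneser} to $E-A$ and $-K$ and take expectations. By translation invariance,
\[
\vol(RB)\,\PP\{Z(A+\mu K)>y\}\le\mu^d\,\vol\big((R+2R_0)B\big)\,\PP\{Z(U)>y\}.
\]
Let $R\to\infty$.
\end{proof}

Next we choose a scale adapted to the upper tail. Fix $t\in\RR$ and $p\ge2d$. Let $s>0$ maximize $s^p(1-F(t+s))$, and set
\[
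q=1-F(t+s),\qquad Y(u)=\frac{X(u)-t}s,\qquad Y^*(E)=\frac{Z(E)-t}s,\qquad S(y)=\PP\{Y^*(U)>y\}.
\]
By the choice of $s$,
\begin{equation}\label{eq:weak}
S(1)=q\qquad\text{and}\qquad S(y)\le q\,y^{-2d}\quad\text{for }y\ge1.
\end{equation}
The first proposition approximates the law of $Y^*(U)$ by a measure whose density cannot decrease quickly near zero.

\begin{proposition}\label{prop:approx}
Let $0<\delta\le1/(20\Delta)$ and $\beta=2\log(1/q)+38d\log(1/\delta)$. There is a finite measure $\nu$ on $\RR$ with a density $g$ such that
\begin{align}
S(y+\delta)-\delta\le\nu\big((y,\infty)\big)&\le S(y)+\delta&&\text{for }y\ge0,\label{eq:close}\\
g(y)&\le e^{\beta(y'-y)}g(y')&&\text{for }y<y'\le1/4.\label{eq:slow}
\end{align}
\end{proposition}

We first construct $\nu$. Let $h=\delta^4$, and let $\Lambda$ be a maximal subset of $U$ with pairwise distances greater than $h$. Every point of $U$ is within distance $h$ of $\Lambda$. Comparing volumes gives
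\[
N:=|\Lambda|\le(1+2\Delta/h)^d\le\delta^{-5d}.
\]
Let $\zeta_v$, $v\in\Lambda$, be independent standard exponential variables, independent of $(X,\tau)$. For a site $u$ and $w\in\RR^d$ put
\[
\Psi(u,w)=Y(u)-\delta^{-5}|u-w|^2.
\]
Let $(\hat u,\hat v)$ maximize $\Psi(u,v)+2\delta^3\zeta_v$ over all sites $u$ and all $v\in\Lambda$. A maximizer exists almost surely, because $|X_x|=O(\sqrt{\log(2+|x|)})$ by the Borel--Cantelli lemma. It is almost surely unique. Indeed, ties between different net points are excluded by the $\zeta_v$, and for a fixed net point the difference between two sites is a non-constant affine function of $\tau$. Define
\[
\nu_v(J)=\PP\big\{\hat v=v,\ \Psi(\hat u,\hat v)\ge0,\ Y(\hat u)\in J\big\},\qquad\nu=\sum_{v\in\Lambda}\nu_v.
\]

We need two lemmas about the pieces $\nu_v$. The first uses the fact that a translate of a parabola differs from it by an affine function. This fact is familiar from the study of Brownian motion with parabolic drift \citep{Gro89}, whose maximizer is known to have a log-concave density \citep{BW14}.

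\begin{lemma}\label{lem:logconcave}
Each $\nu_v$ has a log-concave density $g_v$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
Write $X_x=\rho_xX_0+W_x$, where $\rho_x=\EE[X_0X_x]$ and $W$ is a Gaussian field independent of $X_0$. Let $\mathcal C$ be the set of $(y,u,W,\zeta)$, with $y\in\RR$ and $u\in\RR^d$, such that $y\ge\delta^{-5}|u-v|^2$ and
\begin{equation}\label{eq:constraints}
y+2\delta^3\zeta_v\ge\frac{\rho_x(t+sy)+W_x-t}{s}+2\delta^3\zeta_{v'}-\delta^{-5}\big(|u+x-v'|^2-|u-v|^2\big)
\end{equation}
for all $x\in L$ and $v'\in\Lambda$. Split the event defining $\nu_v$ according to the $x_0\in L$ for which $\hat u=x_0+\tau$. In each term, condition on $\tau$, shift the field by $x_0$, and put $u=x_0+\tau$. The sum over $x_0$ and the integral over $\tau$ combine to an integral over $u\in\RR^d$. Conditioning on $X_0=t+sy$, we find that $\nu_v$ has the density
\[
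g_v(y)=\frac{s\,\phi(t+sy)}{\vol(\Pi)}\int_{\RR^d}\PP\{(y,u,W,\zeta)\in\mathcal C\}\,du.
\]
The terms $|u|^2$ cancel in \eqref{eq:constraints}. These constraints are therefore affine in $(y,u,W,\zeta)$, and the remaining constraint is convex.

Keep only the constraints \eqref{eq:constraints} with $|x|\le R$, and write the finitely many $W_x$ involved as linear functions of a standard Gaussian vector. This vector and $\zeta$ have a log-concave joint density. By Pr\'ekopa's theorem, the resulting function of $y$ is log-concave. It is finite, since $y\ge\delta^{-5}|u-v|^2$ confines $u$ to a ball. As $R\to\infty$ it decreases to $g_v$, so $g_v$ is log-concave.
\end{proof}

\begin{lemma}\label{lem:mass}
For each $v\in\Lambda$, $\ \nu_v([3/4,\infty))\ge q\,\delta^{19d}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
The process $\eta(w)=\max_u\Psi(u,w)$ is continuous and stationary on $\RR^d$. Call $w$ \emph{good} if
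\[
\eta(w)\ge3/4\qquad\text{and}\qquad\eta(w')\le\eta(w)+2\delta^3\ \text{ whenever }|w'-w|\le\Delta.
\]
The probability that $w$ is good does not depend on $w$. We bound it from below.

Let $u^*$ be a site maximizing $Y(u)-h|u|$, and work on the event $\{Y^*(U)>1\}$, which has probability $q$. On this event,
\begin{equation}\label{eq:ustar}
Y(u^*)-h|u^*|>1-h\Delta>0.
\end{equation}
Every site satisfies $Y(u)\le Y(u^*)+h|u-u^*|$. Hence, for all $w'$,
\[
\eta(w')\le Y(u^*)+h|w'-u^*|+\sup_{r\ge0}\big(hr-\delta^{-5}r^2\big)\le Y(u^*)+h|w'-u^*|+h^2.
\]
If $|w-u^*|\le h$, then $\eta(w)\ge Y(u^*)-\delta^3\ge3/4$. If also $|w'-w|\le\Delta$, then
\[
\eta(w')-\eta(w)\le h\Delta+2h^2+\delta^3\le2\delta^3.
\]
So all points of the ball $u^*+hB$ are good.

Put $R=8/h^2$. If $|u^*|>R$, then \eqref{eq:ustar} gives $Y^*(2^{j+1}RB)>2^jRh$ for some integer $j\ge0$. Since $rB\subset U+(r-1)B$ for $r\ge1$, Lemma~\ref{lem:enlarge} and \eqref{eq:weak} bound the probability of this by
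\[
q\sum_{j\ge0}(2^{j+1}R)^d(2^jRh)^{-2d}=q\sum_{j\ge0}\big(2^{-j-2}\big)^d\le\frac q2.
\]
Thus, with probability at least $q/2$, the good points of $(R+h)B$ have volume at least $\vol(hB)$. By Fubini's theorem,
\[
\PP\{v\text{ is good}\}\ge\frac q2\Big(\frac h{R+h}\Big)^d\ge\frac q2\Big(\frac{h^3}9\Big)^d\ge\frac q2\,\delta^{13d}.
\]

Independently, the event that $\zeta_v>1+\zeta_{v'}$ for all $v'\ne v$ has probability at least $1/(eN)$, by symmetry and lack of memory. Suppose that it occurs and that $v$ is good. Since $\mathrm{diam}(\Lambda)\le\Delta$, we then have $\hat v=v$ and $Y(\hat u)\ge\Psi(\hat u,v)=\eta(v)\ge3/4$. Therefore $\nu_v([3/4,\infty))\ge q\delta^{18d}/(2e)\ge q\delta^{19d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $g=\sum_vg_v$. It suffices to prove \eqref{eq:slow} for each $g_v$. Let $y<y'\le1/4$ with $g_v(y)>0$. By Lemmas~\ref{lem:logconcave} and~\ref{lem:mass}, $g_v(y')>0$, so we can write $g_v(y')=e^{-r(y'-y)}g_v(y)$ with $r\in\RR$. Log-concavity gives $g_v(z+1/2)\le e^{-r/2}g_v(z)$ for all $z\ge1/4$. Integrating over $z$ yields $q\delta^{19d}\le e^{-r/2}$, that is, $r\le\beta$.

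We turn to \eqref{eq:close}, noting that $\delta\le1/(40d)$. With probability at least $1-\delta$, all $\zeta_v$ are at most $\log(N/\delta)\le6d\log(1/\delta)$. In that case $2\delta^3\zeta_v\le12d\delta^2\le\delta/2$ for all $v$. Suppose in addition that $Y^*(U)>y+\delta$. Comparing $(\hat u,\hat v)$ with the best site in $U$ and its nearest net point, we get
\[
Y(\hat u)\ge\Psi(\hat u,\hat v)>y+\delta-\delta^3-\delta/2>y\ge0.
\]
This proves the lower bound.

For the upper bound we distinguish the positions of $\hat u$. By Lemma~\ref{lem:enlarge}, the case $\hat u\in U+\delta^2B$ contributes at most $(1+\delta^2)^dS(y)\le S(y)+\delta/2$. Otherwise, $2^j\delta^2<\mathrm{dist}(\hat u,U)\le2^{j+1}\delta^2$ for some integer $j\ge0$, and $\Psi(\hat u,\hat v)\ge0$ forces $Y(\hat u)>4^j/\delta$. By Lemma~\ref{lem:enlarge} and \eqref{eq:weak}, this case contributes at most
\[
\sum_{j\ge0}(1+2^{j+1}\delta^2)^d\,(4^j/\delta)^{-2d}\le\sum_{j\ge0}\big(2\delta^28^{-j}\big)^d\le3\delta^2\le\delta/2.\qedhere
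\]
\end{proof}

The second proposition removes the approximation error by using Proposition~\ref{prop:approx} on all dyadic scales.

\begin{proposition}\label{prop:key}
In the shifted lattice model, if $F$ is differentiable at $t$ and $t'>t$, then
\begin{equation}\label{eq:key}
(t'-t)\,F'(t)\le C\Big(D+\log\frac1{1-F(t')}\Big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $q'=1-F(t')$ and $p=2d+\log(1/q')$, and define $s$, $q$ and $S$ as above. Let
\[
a(\eps)=\frac{S(\eps)-S(2\eps)}{\eps}.
\]
Then $a(\eps)\le1/\eps$, and $a(\eps)\to sF'(t)$ as $\eps\downarrow0$.

Let $\eps\le1/16$ and apply Proposition~\ref{prop:approx} with $\delta=\eps^2/\Delta$, so that
\[
\beta=\beta(\eps)=2\log(1/q)+38D+76d\log(1/\eps).
\]
The bounds \eqref{eq:close} remain true with $\eps^2$ in place of $\delta$. For $J_1=(\eps-\eps^2,2\eps]$ and $J_2=(2\eps,4\eps-\eps^2]$ they give
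\[
\eps\,a(\eps)\le\nu(J_1)+2\eps^2,\qquad\nu(J_2)\le2\eps\,a(2\eps)+2\eps^2.
\]
Averaging \eqref{eq:slow} over $y\in J_1$ and $y'\in J_2$ gives $\nu(J_1)\le e^{3\beta\eps}\frac{1+\eps}{2-\eps}\,\nu(J_2)$. Hence
\[
a(\eps)\le2\eps+e^{3\beta\eps}\,\frac{1+\eps}{1-\eps/2}\,\big(a(2\eps)+\eps\big).
\]
Since $(1+\eps)/(1-\eps/2)\le e^{2\eps}$, this implies
\begin{equation}\label{eq:step}
1+a(\eps)\le e^{(3\beta(\eps)+5)\eps}\,\big(1+a(2\eps)\big).
\end{equation}

Take $\eps_0=1/(32(D+\log(1/q)))\le1/16$ and $\eps_j=2^{-j}\eps_0$. Then
\[
\sum_{j\ge0}\big(3\beta(\eps_j)+5\big)\eps_j\le C\eps_0\big(\log(1/q)+D+d\log(1/\eps_0)\big)\le C.
\]
In the last step we used that $\eps_0\le1/(32d\log(2d))$ and that $x\log(1/x)$ increases on $(0,1/e)$. Iterating \eqref{eq:step} gives $a(\eps_j)\le C(1+a(2\eps_0))\le C/\eps_0$ for all $j$. Letting $j\to\infty$, we obtain
\[
sF'(t)\le C\big(D+\log(1/q)\big).
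\]
By the choice of $s$ and $p$, we have $sq^{1/p}\ge(t'-t)(q')^{1/p}\ge(t'-t)/e$. Also $q^{1/p}\log(1/q)\le p$. Multiplying the last display by $q^{1/p}$ therefore gives $(t'-t)F'(t)\le C(D+p)$. This is \eqref{eq:key}, because $d\le D/\log2$.
\end{proof}

The third proposition is a statement about laws on the line. It writes the supremum as a convex function of one Gaussian variable, as in \citet{Bob08} and \citet{Val19}.

\begin{proposition}\label{prop:ehrhard}
Let $D\ge\log2$. Suppose that $Z$ has a locally Lipschitz distribution function $F<1$ such that $\Phi^{-1}\circ F$ is concave and \eqref{eq:key} holds whenever $F'(t)$ exists and $t'>t$. Then $M(Z)<\infty$, and $Z$ has the law of $\psi(\xi)$, where $\xi\sim N(0,1)$ and
\[
|\psi(x)-\psi(0)|\le\frac{C\big(\sqrt D\,|x|+x^2\big)}{M(Z)},\qquad x\in\RR.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ehrhard}]
Let $\psi(x)=\inf\{z:F(z)\ge\Phi(x)\}$. Then $\psi(\xi)$ has the law of $Z$, and $F(\psi(x))=\Phi(x)$. The function $\psi$ is increasing. It is convex, because its epigraph is $\{(x,z):x\le\Phi^{-1}(F(z))\}$.

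Fix $t$ with $\mu:=F'(t)>0$. Since $\log\Phi$ is concave and increasing, $\log F$ is concave. So for $y\ge0$ we have $F(t-y)\le F(t)e^{-y\mu/F(t)}\le e^{-y\mu}$, which gives $\psi(0)\ge t-(\log2)/\mu$. For $x\ge0$ with $\psi(x)>t$, apply \eqref{eq:key} with $t'=\psi(x)$ and use $\log(1/\bar\Phi(x))\le C(1+x^2)$. We obtain, for all $x\ge0$,
\[
\psi(x)-\psi(0)\le C(D+x^2)/\mu.
\]
For $x\ge\sqrt D$ the right-hand side is at most $Cx^2/\mu$. For $0\le x\le\sqrt D$, convexity gives
\[
\psi(x)-\psi(0)\le\frac x{\sqrt D}\big(\psi(\sqrt D)-\psi(0)\big)\le\frac{C\sqrt D\,x}\mu.
\]
Convexity also gives $\psi(0)-\psi(-x)\le\psi(x)-\psi(0)$. Now take the supremum over $t$. Since $\psi$ is not constant, $M(Z)$ is finite and the claim follows.
\end{proof}

It remains to assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:process} and Corollary~\ref{cor:tails}]
By scaling we may assume unit variances. First let $Z$ be the supremum without absolute values, and let $F$ be its distribution function. Then $F<1$, and $\Phi^{-1}\circ F$ is concave by Ehrhard's inequality. We check the other hypotheses of Proposition~\ref{prop:ehrhard}.

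In the discrete case take $L=\ZZ^d$, $\Pi=[0,1)^d$ and $U=T+[0,1]^d$. Almost surely, $x+\tau\in U$ if and only if $x\in T$. So $Z=Z(U)$, and Proposition~\ref{prop:key} applies directly.

In the continuous case restrict the process to an independent uniform shift of $2^{-j}\ZZ^d$. By stationarity this is a shifted lattice model, and for large $j$ the set $U$ meets every translate of the lattice. The paths are continuous and $U$ is the closure of its interior, so the corresponding maxima $Z_j$ converge to $Z$ almost surely. Integrating \eqref{eq:key} gives, for $t<t+\eps<t'$,
\[
\PP\{t<Z_j<t+\eps\}\le\frac{C\eps}{t'-t-\eps}\Big(D+\log\frac1{\PP\{Z_j>t'\}}\Big).
\]
By the portmanteau theorem for the open sets $(t,t+\eps)$ and $(t',\infty)$, the same bound holds for $Z$. Hence $F$ is locally Lipschitz and satisfies \eqref{eq:key}.

In both cases Proposition~\ref{prop:ehrhard} yields a number $z_0=\psi(0)$ such that
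\begin{equation}\label{eq:final}
\PP\big\{|Z-z_0|>C(\sqrt{Dy}+y)/M(Z)\big\}\le4e^{-y},\qquad y\ge0,
\end{equation}
in fact with $2e^{-y}$ on the right. The supremum of the absolute values is $\widetilde Z=\max\{Z,Z^-\}$, where $Z^-$ is the supremum of $-X$ and has the law of $Z$. Thus $M(\widetilde Z)\le2M(Z)$ and $|\widetilde Z-z_0|\le\max\{|Z-z_0|,|Z^--z_0|\}$. So \eqref{eq:final} holds for $\widetilde Z$ as well.

Let $Z$ now be either supremum. Integrating \eqref{eq:final} gives $\EE[(Z-z_0)^2]\le CD/M(Z)^2$. Therefore
\begin{equation}\label{eq:kappabound}
\kappa(Z)\le C\sqrt D,
\end{equation}
and Theorem~\ref{thm:process} follows from \eqref{eq:kappa}. The tail bound of Corollary~\ref{cor:tails} is trivial for $y\le1$. For $y\ge1$ it follows from \eqref{eq:final}, because $|\EE[Z]-z_0|\le C\sqrt D/M(Z)$ and $1/M(Z)\le\sqrt{12}\,\sd(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
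Assume unit variances, and suppose first that $|\mathrm{Cor}(X_i,X_j)|<1$ for $i\ne j$. By Proposition~\ref{prop:transfer} and \eqref{eq:kappabound},
\begin{equation}\label{eq:kappak}
\kappa(X_{[k]})\le Ck\log(ek)\sqrt D.
\end{equation}
For the $k^{th}$ smallest value, replace $X$ by $-X$. The $k^{th}$ largest of the $|X_i|$ is the $k^{th}$ largest coordinate of the vector $(\pm X_i)_{i\in T}$, whose maximum is $\max_{i\in T}|X_i|$. So the same two results give \eqref{eq:kappak} in that case too.

For a general field, apply this to the stationary field $\sqrt{1-\eta^2}\,X_i+\eta W_i$, where the $W_i$ are independent standard normal variables independent of $X$, and let $\eta\downarrow0$. The order statistics converge in $L^2$. Their standard deviations thus converge, and the bound on the probabilities of open intervals passes to the limit. Hence \eqref{eq:kappak} holds in general, and \eqref{eq:kappa} completes the proof.
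\end{proof}

\end{document}
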